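\documentclass[12pt, letterpaper]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumitem}
\usepackage[square,sort,comma,numbers]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\gr}{graph}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{No Separable Stochastic Basis Is Rich Enough\\ for Nonconvex Control Problems with Delay}
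\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct a scalar control problem with delay whose optimal controls cannot be placed on a common separable probability space. The dynamic is linear, with smooth coefficients and unit additive noise. The running cost has bounded second derivatives, is smooth for positive times, and is uniformly convex in the control but not convex in the state. For every initial state, an optimal control exists on some stochastic basis, and the optimal controls are exactly the solutions of the forward anticipated backward stochastic differential equation (FABSDE) of the maximum principle. However, a basis with separable $L^2$ space carries an optimal control for at most countably many initial states. A filtration generated by independent L\'evy processes and an independent initial variable carries none, whichever of its Brownian motions drives the state. Separability cannot be dropped: a single nonseparable basis solves all mean field control problems with delay that have a compact action interval, constant volatility, a Lipschitz drift affine in the controls, and continuous costs of quadratic growth that are convex in the control.
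\end{abstract}

\section{Introduction}\label{intro}

Delay in the control appears whenever a decision has a deferred effect, such as the repayment of a loan in the inter-bank model of \citep{CFMS}. The maximum principle for such problems \citep{ChenWu} leads to the anticipated backward equations of \citep{PengYang}. Fouque and Zhang \citep{FZ} studied the mean field version and proposed to learn the optimal control, or the adjoint process, with a recurrent network that reads the Brownian increments; see also \citep{HanHu}. This presupposes that the optimal control is a function of the simulated noise. They justify it for linear dynamics and jointly convex costs, by solving the forward anticipated backward stochastic differential equation (FABSDE) in the Brownian filtration \citep[Theorem 5.1]{FZ}. The algorithms themselves make no use of convexity, so one would like to know what they can converge to without it.

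In the absence of delay and interaction, nondegenerate noise replaces convexity in the state. Under standard regularity and boundedness assumptions, there is an optimal Markov feedback \citep{FS}, the closed-loop equation has a strong solution \citep{Ver}, and the forward-backward system is solvable on any horizon \citep{MPY, Delarue}. With delay in the control, optimal feedbacks are constructed in \citep{GM} under a partial smoothing condition. The compactness method \citep{EKNJ, Lacker} is much more general, but it produces a new probability space for each problem and each initial state.

It is known that the filtration of the driving noise can be too small. Tsirelson's equation \citep{Ts75} gives examples with discontinuous path-dependent coefficients, both for control problems and for forward-backward systems \citep{WZ}; see \citep{MZZ} for weak solutions of the latter. Related phenomena occur in adaptive control \citep{BKR} and in the control of martingales \citep{CR}. The defect can be mild: the solutions of the equations in \citep{Ts75} and \citep{CR} still generate Brownian filtrations \citep{ES, CR}, so it is enough to simulate another Brownian motion and compute the driving noise from it. Filtrations for which this fails exist \citep{Vershik, DFST, Ts97}. To our knowledge, they have not been shown to be needed in a control problem with regular coefficients.

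In this paper, we show that with delay there is in general no separable source of randomness that can be chosen in advance. We construct one scalar problem with unit additive noise which satisfies the linearity and Lipschitz assumptions (H5.1) and (H5.2) of \citep{FZ} and is uniformly convex in the control. It has an optimal control from every initial state. However, optimal controls of bounded norm from two different initial states are a fixed distance apart, no matter how close the initial states are and no matter how the two controls are realized in a common filtration. Hence a separable stochastic basis solves the problem, or its FABSDE, for at most countably many initial states. A Brownian or L\'evy filtration solves it for none. We also show that one nonseparable basis solves a general class of nonconvex mean field control problems with delay. This last result uses standard tools, and has predecessors in the theory of Loeb and saturated spaces \citep{Cutland, HK}.

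The construction has three ingredients. First, the delay makes the cost depend on two linear functionals of the early control that are unaffected by the initial state and by the early noise. This is akin to the pointwise degeneracy of delay equations \citep{Popov}. Second, we prescribe the Legendre transform of the value function, in the spirit of the duality in \citep{Toland}, and read off the running cost. This forces the adjoint of the two functionals to imitate a discrete martingale of our choice. Third, this martingale repeatedly reads a polynomial over a finite field and writes down a random point of its graph. The use of such graphs to obstruct couplings comes from an example of Tsirelson, for which we refer to \citep{CL}, and the resampling argument for L\'evy filtrations is his cosiness argument \citep{Ts97}. We add a step that inserts the initial state into the chain, and this is what rules out all separable bases.

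We proceed as follows. Section \ref{formulation} contains the model and the results. The coefficients of the example are built in Section \ref{construction}. In Section \ref{smp}, we show that the maximum principle is necessary and sufficient for this example, and we identify the optimal feedback. Existence and nonexistence are proved in Section \ref{existence}.

\section{Formulation of the Problem}\label{formulation}

Fix a horizon $T>0$, a delay $\tau>0$ and a closed interval $A\subset\R$. A \emph{stochastic basis} is a filtered probability space $(\Omega,\G,(\G_t)_{0\le t\le T},\P)$ satisfying the usual conditions. It is \emph{separable} if $L^2(\Omega,\G,\P)$ is separable, as is the case for any Borel probability on a Polish space. It is of \emph{L\'evy type} if $(\G_t)$ is the usual augmentation of the filtration generated by a random variable $\Theta$ and finitely or countably many L\'evy processes, all independent.

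A \emph{control} on a basis is a pair $(W,\alpha)$, where $W$ is a $(\G_t)$-Brownian motion and $\alpha$ is an $A$-valued progressively measurable process with $\|\alpha\|^2:=\E\int_0^T\alpha_t^2dt<\infty$. Thus the controller may also choose the Brownian motion. With $\mu_t$ the law of $X_t$ and $\theta_t=(X_t,\mu_t,X_{t-\tau},\mu_{t-\tau})$, the state and the objective are
\begin{equation}\label{general}
\begin{aligned}
dX_t&=\big(b_0(t,\theta_t)+b_1(t,\theta_t)\alpha_t+b_2(t,\theta_t)\alpha_{t-\tau}\big)dt+\sigma dW_t,\\
X_0&=x,\qquad X_t=\alpha_t=0\quad\text{for }t\in[-\tau,0),\\
J&=\E\Big[\int_0^Tf(t,\theta_t,\alpha_t)dt+g(X_T,\mu_T)\Big].
\end{aligned}
\end{equation}
A control is \emph{optimal} for $x$ if it minimizes $J$ among all controls on all bases. Using the $2$-Wasserstein distance on measures, we assume
\begin{enumerate}[label=(H2.\arabic*), leftmargin=*]
\item $\sigma$ is constant. The functions $b_0,b_1,b_2$ are Borel, Lipschitz in $\theta$ uniformly in $t$, and bounded in $t$ for fixed $\theta$.
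\item $f$ is Borel, continuous in $(\theta,\alpha)$ and convex in $\alpha$, and $g$ is continuous. Both grow at most quadratically, uniformly in $t$.
\end{enumerate}

Our example needs no interaction. It has $\tau=1$, $T=4$, and the form
\begin{equation}\label{example}
\begin{aligned}
dX_t&=\big(b(t)\alpha_{t-1}+c(t)X_{t-1}\big)dt+dW_t,\\
J&=\E\int_0^4\Big(\ell(t,X_t,\alpha_t)-\frac{\psi(t)}2(X_t-X_{t-1})^2\Big)dt.
\end{aligned}
\end{equation}
For $A=\R$, its FABSDE consists of the state equation together with
\begin{equation}\label{FABSDE}
\begin{aligned}
dY_t&=-\Big\{\ell_x(t,X_t,\alpha_t)-\psi(t)(X_t-X_{t-1})\\
&\qquad\quad+\E\big[c(t+1)Y_{t+1}+\psi(t+1)(X_{t+1}-X_t)\,\big|\,\G_t\big]\Big\}dt+d\mathcal M_t,\qquad Y_4=0,\\
\alpha_t&=\hat\alpha\big(t,X_t,\E[Y_{t+1}|\G_t]\big),\qquad
\hat\alpha(t,x,y):=\arg\min_{a\in\R}\{\ell(t,x,a)+b(t+1)ay\}.
\end{aligned}
\end{equation}
Here $b,c,\psi,Y$ vanish after time $4$, subscripts on functions denote partial derivatives, and solutions are square integrable. We allow any square integrable martingale $\mathcal M$. This includes the case $\mathcal M=\int Z\,dW$ of \citep{FZ}.

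\begin{Theorem}\label{main}
Let $0<\varepsilon<1/2$. There exist $b,c,\psi\in C^\infty([0,4])$, a constant $R>0$, and a function $\ell$ that is $C^\infty$ on $(0,4]\times\R^2$, such that $\ell-\alpha^2/2$ and its first and second derivatives in $(x,\alpha)$ are bounded by $\varepsilon$, and such that problem \eqref{example} has the following properties, both for $A=\R$ and for $A=[-R,R]$.
\begin{enumerate}[label=(\roman*)]
\item For every $x\in\R$, there is an optimal control on some separable basis. The optimal cost $J_*$ does not depend on $x$, and it equals the infimum of $J$ over controls adapted to any given Brownian motion.
\item For every $M$, there is $\nu_M>0$ with the following property. If $(W,\alpha)$ and $(W',\alpha')$ are optimal controls on the same basis for initial states $x\ne x'$, and $\|\alpha\|,\|\alpha'\|\le M$, then
$$\|\alpha-\alpha'\|\ge\nu_M.$$
\item A separable basis carries an optimal control for at most countably many $x$.
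\item A basis of L\'evy type carries no optimal control, for any $x$.
\end{enumerate}
For $A=\R$, a control is optimal if and only if it is part of a solution of \eqref{FABSDE}. The functions $\hat\alpha(t,x,y)+b(t+1)y$ and $\ell_x(t,x,\hat\alpha(t,x,y))$ are $C^\infty$ on $[0,4]\times\R^2$, and bounded together with all their derivatives.
\end{Theorem}

The last assertion says that \eqref{FABSDE} is a linear system plus smooth bounded terms, up to and including $t=0$. The consequences for approximation schemes are as follows.

\begin{Corollary}\label{learning}
Consider the problem of Theorem \ref{main} with $A=[-R,R]$.
\begin{enumerate}[label=(\alph*)]
\item Let $(W_n,\alpha_n)$ and $(W_n',\alpha_n')$ be minimizing sequences for $x\ne x'$, whose $n$th terms are defined on a common basis. Then $\liminf_n\|\alpha_n-\alpha_n'\|\ge\nu_{2R}$.
\item Fix a basis and a Brownian motion $W$ on it. If the basis is of L\'evy type, no minimizing sequence $(W,\alpha_n)$ has a subsequence converging in $L^2$. If it is separable, the same holds for all but countably many $x$.
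\item Fix any basis and a Brownian motion $W$ on it. An $A$-valued policy $a(t,\omega,x)$, measurable for the product of the progressive and Borel $\sigma$-fields, is optimal for at most countably many $x$. In particular, if $X_0$ has an atomless law and is independent of the basis, then the cost of $a(t,\omega,X_0)$ is strictly larger than $J_*$.
\end{enumerate}
\end{Corollary}

The next result shows that separability is needed in Theorem \ref{main}(iii).

\begin{Theorem}\label{universal}
Assume (H2.1)--(H2.2), and let $A$ be compact. Then \eqref{general} has an optimal control on a separable basis. Moreover, given $T$ and $\tau$, there are a basis generated by continuum many random variables and a Brownian motion $W$ on it, such that every such problem has, for every $x$, an optimal control $(W,\alpha)$ on this basis.
\end{Theorem}

By Theorem \ref{main}(ii), fewer than continuum many random variables cannot generate such a basis.

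\begin{Remark}
Theorem \ref{main} concerns controls and adjoint processes. By (i), there is no obstacle to approximating the optimal cost. We do not claim that the example is stable under perturbation, or that $\ell$ itself is $C^\infty$ at $t=0$. We do not know whether (iii) and (iv) can occur with a control cost exactly equal to $\alpha^2/2$.
\end{Remark}

\section{Construction of the Coefficients}\label{construction}

We first design an equation $dP_t=\Sigma(t,X_t,P_t)dW_t$ in $\R^2$, singular at $t=0$, and then a control problem in which $P$ plays the role of the adjoint process. In the first two subsections, $X_t=x+W_t$ and $0<t\le1/2$.

\subsection{Moves of a Planar Martingale}

A \emph{move} is specified by a coordinate vector $d$ of $\R^2$, a number $\lambda$, a nonempty periodic and locally finite set $\mathcal Z\subset\R$, and a smooth \emph{gate} $\chi:\R\to[0,1]$ whose derivative has compact support. It is \emph{ungated} if $\chi\equiv1$. Let $d'$ be the other coordinate vector, let $e=d+\lambda d'$, and write $\zeta=e\cdot p$ for $p\in\R^2$. A \emph{gap} is a closed interval between consecutive points of $\mathcal Z$.

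The \emph{ideal move} displaces $p$ in the direction $d$, with mean zero, so that $\zeta$ lands on an endpoint of its gap. Its transition operator $Q$ is linear interpolation in the variable $\zeta$, with nodes $\mathcal Z$, at fixed $d'\cdot p$. Hence $\Lip(Q\varphi)\le C(\lambda)\Lip(\varphi)$.

To imitate the ideal move during a time window $I=(t_0,t_1)$, choose a smooth periodic function $\Phi$ whose critical points are exactly the points of $\mathcal Z$. For instance, let $\Phi'$ be a bump on each gap, with integrals alternately $1$ and $-1$. Choose $\vartheta\in C_c^\infty(I)$ equal to $1$ on an interval $I^\circ$. For a small $\kappa>0$, set
\begin{equation}\label{u}
u(t,x,\zeta)=\kappa\,\vartheta(t)\sin(x/\kappa^2)\,\chi(x)\,\Phi(\zeta),\qquad
\Sigma(t,x,p)=\frac{u_{x\zeta}}{1-u_{\zeta\zeta}}(t,x,e\cdot p)\;d.
\end{equation}
We always take $\kappa$ so small that $|u_{\zeta\zeta}|\le\varepsilon/4$.

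\begin{Lemma}\label{move}
Let $\eta>0$. For all sufficiently small $\kappa$, the following holds on every basis, for every $x$, and for every solution of $dP_t=\Sigma(t,X_t,P_t)dW_t$ on $[t_0,t_1]$.
\begin{enumerate}[label=(\alph*)]
\item The process $\zeta_t=e\cdot P_t$ stays in any gap containing $\zeta_{t_0}$. It is constant on the event that $\chi(X_t)=0$ throughout $I$.
\item If $G$ is the event that $\chi(X_t)=1$ throughout $I$, then $\E[\dist(\zeta_{t_1},\mathcal Z)\1_G\,|\,\G_{t_0}]\le\eta$.
\item If the move is ungated and $\varphi$ is bounded and Lipschitz, then
$$\big|\E[\varphi(P_{t_1})|\G_{t_0}]-Q\varphi(P_{t_0})\big|\le2\eta\Lip(\varphi).$$
\end{enumerate}
\end{Lemma}

\begin{proof}
The volatility of $\zeta$ is bounded, is Lipschitz in $\zeta$, and vanishes on $\mathcal Z$. By pathwise uniqueness, $\zeta$ stops if it reaches $\mathcal Z$. Also, $\chi'=0$ wherever $\chi\in\{0,1\}$. This gives (a).

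Let $G_t$ be the event that $\chi(X)=1$ on $[t_0,t]$. Since $\dist(\cdot,\mathcal Z)$ is concave on each gap, $\dist(\zeta_t,\mathcal Z)\1_{G_t}$ is a nonnegative supermartingale. For (b), it therefore suffices to bound its conditional expectation averaged over $t\in I^\circ$. Let $g_0$ be the length of the largest gap. For small $\beta>0$, let $m_\beta>0$ be the minimum of $(\Phi')^2$ on $\{\dist(\cdot,\mathcal Z)\ge\beta\}$. On $G_t$, for $t\in I^\circ$, the volatility is at least $|\cos(X_t/\kappa^2)\Phi'(\zeta_t)|/(2\kappa)$ in absolute value. The conditional variance of $\zeta_{t_1}$ is at most $g_0^2$, so
$$\int_{I^\circ}\P\big(G_t,\ \dist(\zeta_t,\mathcal Z)\ge\beta,\ \cos^2(X_t/\kappa^2)\ge\beta\,\big|\,\G_{t_0}\big)dt\le\frac{4g_0^2\kappa^2}{\beta m_\beta}.$$
As $\kappa\to0$, the conditional law of $X_t/\kappa^2$ modulo $\pi$ tends to the uniform law in total variation, uniformly in $X_{t_0}$ and $t\in I^\circ$. Under the uniform law, $\cos^2<\beta$ has probability at most $\sqrt\beta$. The average is thus at most $\beta+g_0\sqrt\beta+o(1)$. Choosing $\beta$ and then $\kappa$ proves (b).

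Since $Q\varphi$ is affine on the segment in which $P$ moves, $\E[Q\varphi(P_{t_1})|\G_{t_0}]=Q\varphi(P_{t_0})$. Moreover, $|Q\varphi(p)-\varphi(p)|\le2\Lip(\varphi)\dist(e\cdot p,\mathcal Z)$. So (c) follows from (b).
\end{proof}

\subsection{Stages and Labels}

The moves are grouped into stages $k=1,2,\dots$, and stage $k+1$ takes place \emph{before} stage $k$. Let
$$n_k=4^{2^k},\qquad N_k=16n_k^2,\qquad\delta_k=2^{-k}/N_k.$$
We identify the set $\{0,\dots,n_k-1\}$ with the field $\FF_k$ of $n_k$ elements. Since $N_{k+1}=16n_k^4\le n_k^5$, we can assign to the residues $l$ modulo $N_{k+1}$ distinct polynomials $\pi_l$ over $\FF_k$ of degree at most $4$. Their graphs in $\FF_k^2$ have $n_k$ points each, and
\begin{equation}\label{graphs}
\#(\gr\pi_l\cap\gr\pi_{l'})\le4\qquad\text{for }l\ne l'.
\end{equation}
We encode $(q,r)\in\FF_k^2$ by the set
$$\mathcal Z_k(q,r)=\{16n_kq+8n_k\pm4(r+1)\}+N_k\Z.$$
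These are disjoint subsets of $4\Z$. Finally, let $(x_k)$ be a sequence of rationals in which every rational occurs infinitely often, and let $\chi_0:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

All moves of stage $k$ have the direction $d_k$, which is $(1,0)$ for odd $k$ and $(0,1)$ for even $k$. They are listed below in chronological order. Unless stated otherwise, they are ungated and have $\lambda=0$.
\begin{enumerate}
\item \emph{Spreading.} One move with $\mathcal Z=2^{-k}\Z$, followed by the moves with $\mathcal Z=2^{-k-i}(2\Z+1)$ for $i=1,\dots,1+\log_2n_k$.
\item \emph{Writing.} With $R_k=k+5$, one move with $\lambda=2R_k/\delta_{k+1}$ and
$$\mathcal Z=\bigcup_{m\in\Z}\Big(2R_km+\Big[(-R_k,R_k)\cap\bigcup_{q\in\FF_k}\delta_k\mathcal Z_k\big(q,\pi_m(q)\big)\Big]\Big),$$
where the index of $\pi_m$ is taken modulo $N_{k+1}$.
\item \emph{Marking.} One move with $\mathcal Z=\delta_k(2\Z+1)$ and gate $\chi(x)=\chi_0(k(x-x_k))$.
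\item \emph{Rounding.} One move with $\mathcal Z=\delta_k\Z$.
\end{enumerate}

Let $I_i=(2^{-i-1},2^{-i})$ for $i\ge1$. We number all the moves $j=1,2,\dots$ backward in time, and perform move $j$ in the window $I_{3j}$. On these windows, $u$ and $\Sigma$ are given by \eqref{u}, and elsewhere they are zero. We consider continuous adapted solutions of
\begin{equation}\label{P}
dP_t=\Sigma(t,X_t,P_t)dW_t,\qquad0<t\le1/2.
\end{equation}
The largest gaps of the moves of stage $k$ add up to at most $2^{-k}(3+1/n_k+3/N_k)\le4\cdot2^{-k}$. By Lemma \ref{move}(a), the limit $P_0=\lim_{t\downarrow0}P_t$ exists, and
\begin{equation}\label{bounded}
|P_t-P_s|\le4\qquad\text{for all }s,t.
\end{equation}

Let $s_k$ be the right endpoint of the last window of stage $k$, and let $z_k=d_k\cdot P_{s_k}/\delta_k$. The \emph{label} $L_k$ is the integer nearest to $z_k$, with ties rounded up, modulo $N_k$. We decode it by setting $\Pi_k=(q,r)$ if $L_k$ is within distance $1$ of $\mathcal Z_k(q,r)$, and $\Pi_k=(0,0)$ if there is no such pair.

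\begin{Lemma}\label{stage}
The parameters $\kappa$ of the moves can be chosen so that every solution of \eqref{P}, on every basis and for every $x$, has the following properties.
\begin{enumerate}[label=(\alph*)]
\item $\E\dist(z_k,\Z)\le2^{-k}$.
\item There are random variables $\Delta_k\ge0$ with $\E\Delta_k\le2^{-k}$ such that, on $\{|P_0|\le k\}$,
$$\P(\Pi_k\in\cS\,|\,\G_{s_{k+1}})\le\frac{\#(\cS\cap\gr\pi_{L_{k+1}})}{n_k}+\Delta_k$$
for every $\G_{s_{k+1}}$-measurable random set $\cS\subset\FF_k^2$.
\item Let $x^*\ne x$ be rational. As $k\to\infty$ along the indices with $x_k=x^*$, the probability that $L_k$ is odd tends to $0$ if $x<x^*$, and to $1$ if $x>x^*$.
\end{enumerate}
\end{Lemma}

\begin{proof}
We apply Lemma \ref{move} to the moves of stage $k$ with $\eta=\eta_k\delta_k$, where $\eta_k$ is chosen below. Let $\tilde z$ be the value of $d_k\cdot P/\delta_k$ just after the writing move. Let $\bar p$ be obtained from $P_{s_{k+1}}$ by replacing $z_{k+1}$ with the nearest integer. Let $z^*$ be the analogue of $\tilde z$ for the ideal spreading and writing moves started from $\bar p$. We use Lemma \ref{move}(c) for one move after another, together with the Lipschitz bound on the operators $Q$. This gives a constant $C_k\ge1$, depending only on the list of moves, such that
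\begin{equation}\label{compare}
\big|\E[\varphi(\tilde z)|\G_{s_{k+1}}]-\E_{\bar p}\,\varphi(z^*)\big|\le\Delta_k:=C_k\big(\eta_k+\dist(z_{k+1},\Z)\big)
\end{equation}
for all bounded $1$-Lipschitz $\varphi:\R\to\R$. We take $\eta_k=2^{-k-1}/\max_{i\le k}C_i$. Lemma \ref{move}(b) for the rounding move gives $\E\dist(z_k,\Z)\le\eta_k$. This proves (a), and $\E\Delta_k\le C_k(\eta_k+\eta_{k+1})\le2^{-k}$.

Next we compute the law of $z^*$ on $\{|P_0|\le k\}$. In units of $\delta_k$, the first ideal move leads to a multiple of $N_k$. The other spreading moves are fair steps of sizes $N_k/2,N_k/4,\dots,8n_k$. They lead to a point congruent to $16n_kq+8n_k$ modulo $N_k$, with $q$ uniform on $\FF_k$. At that moment $|d_k\cdot p|\le k+4$, by the bound on the gaps. The other coordinate equals $m\delta_{k+1}$ with $m\equiv L_{k+1}$ modulo $N_{k+1}$. So $\zeta=d_k\cdot p+2R_km$ in the writing move, which is therefore a fair step of size $4(\pi_m(q)+1)$. We conclude that
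\begin{equation}\label{ideal}
z^*\in\mathcal Z_k\big(q,\pi_{L_{k+1}}(q)\big),\qquad q\text{ uniform on }\FF_k.
\end{equation}

For (b), it suffices to treat deterministic $\cS$, since there are finitely many of them. Let $\varphi$ be the distance to $\bigcup_{(q,r)\in\cS}\mathcal Z_k(q,r)$, truncated at $1$. If $\varphi(\tilde z)<1$, then $\tilde z\in(m-1,m+1)$ for some $m$ in this union. By Lemma \ref{move}(a), the marking and rounding moves do not leave $[m-1,m+1]$, so $\Pi_k\in\cS$. Hence \eqref{compare} and \eqref{ideal} give
$$\P(\Pi_k\notin\cS\,|\,\G_{s_{k+1}})\le\#(\gr\pi_{L_{k+1}}\setminus\cS)/n_k+\Delta_k.$$
Replacing $\cS$ by its complement proves (b).

For (c), the functions $\dist(\cdot,2\Z)$ and $\dist(\cdot,2\Z+1)$ are affine between consecutive integers, so the rounding move preserves their conditional expectations. Let $G^0$ and $G^1$ be the events that the gate equals $0$, respectively $1$, throughout the marking window. Since $z^*$ is even, Markov's inequality, \eqref{compare} and Lemma \ref{move}(a),(b) give
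$$\P(L_k\text{ odd},\ G^0,\ |P_0|\le k)\le2\E\Delta_k,\qquad\P(L_k\text{ even},\ G^1)\le2\eta_k.$$
By continuity of $X$ at time $0$, along the given indices, $\P(G^0)\to1$ if $x<x^*$, and $\P(G^1)\to1$ if $x>x^*$.
\end{proof}

\subsection{The Drift and the Running Cost}

The function $u$ is now fixed. In each window $I_i$, choose a nonzero $w_i\in C_c^\infty(I_i)$ with $w_i\ge0$. If $i=3j$, we require $w_i=1$ near the support of $\vartheta$. We are going to define a scalar function $\gamma$ and vectors $e_i$, and to set $K(t)=\gamma(t)e_i$ on $I_i$. Outside the windows, $\gamma=0$ and $K=0$. The definitions involve small constants $a_j>0$, which are chosen last.

\medskip\noindent\emph{Windows with a move.} On $I_{3j}$, let $e_{3j}=e$ be the vector of move $j$, and set
\begin{equation}\label{v}
\begin{gathered}
v=u+\frac1{\Lambda_j}\Big(u_t+\frac12u_{xx}+\frac{u_{x\zeta}^2}{2(1-u_{\zeta\zeta})}\Big),\\
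\Gamma_j(t)=\exp\Big(\Lambda_j\int_0^tw_{3j}^2\,ds\Big),\qquad
\gamma=\sqrt{a_j\Lambda_j\Gamma_j}\;w_{3j}.
\end{gathered}
\end{equation}
Here $\Lambda_j$ is so large that $|v_{\zeta\zeta}|\le\varepsilon/2$. Then $\gamma^2=a_j\Gamma_j'$, and $\gamma^2=a_j\Lambda_j\Gamma_j>0$ near the support of $\vartheta$. Outside these windows, $v=0$.

\medskip\noindent\emph{Windows without a move.} With the vectors $e,d'$ of move $j$, define the positive definite matrices
$$S_j^-=a_j(ee^\top+d'd'^\top),\qquad S_j^+=a_j\big(\Gamma_j(1)ee^\top+d'd'^\top\big),\qquad S_0^-=\mathrm{Id}.$$
We shall have $S_{j+1}^+\le S_j^-$ and $S_j^+\to0$. For $j\ge0$, let $e_{3j+1},e_{3j+2}$ be orthonormal eigenvectors of $S_j^--S_{j+1}^+$. On each of the two corresponding windows, let $\gamma$ be the nonnegative multiple of $w_i$ for which $\int_{I_i}\gamma^2dt$ is the eigenvalue. Then $S(t):=\int_0^tKK^\top ds$ is positive definite for $t>0$, and
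\begin{equation}\label{S}
S(1/2)=\mathrm{Id},\qquad S(t)=a_j\big(\Gamma_j(t)ee^\top+d'd'^\top\big)\quad\text{on }I_{3j}.
\end{equation}

\medskip\noindent\emph{The drift.} In each window $I_i$, take $p_1\in C_c^\infty(I_i)$ equal to $1$ near the support of $w_i$. Take $p_2\in C_c^\infty(I_i)$ vanishing on the support of $w_i$, with $p_2'=1$ on the support of $p_1'$. Writing $e_i=(e^1,e^2)$, we set on $I_i$
$$F_1=\rho_ip_2+\rho_i^2e^1p_1,\qquad F_2=\rho_i^2e^2p_1,\qquad F_3=\frac{\rho_ie^2p_1'}{1+\rho_ie^1p_1'}.$$
We choose $\rho_i>0$ so small that the denominator is positive and the three functions have $C^i$ norms at most $2^{-i}$. This can be done before the $a_j$ are chosen, because $e_i$ is either known or a unit vector. Extended by zero, $F_1,F_2,F_3$ are smooth on $\R$ and vanish outside $(0,1/2)$. For $t\in I_i$, let
$$b(1+t)=\gamma(t)/\rho_i^2,\qquad c(2+t)=F_1'(t),\qquad c(3+t)=F_3'(t),$$
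and let $b$ and $c$ be zero elsewhere. By construction,
\begin{equation}\label{F}
F_2'=F_3F_1',\qquad b(1+t)\big(F_1(t),F_2(t)\big)=K(t).
\end{equation}

\medskip\noindent\emph{The cost.} Let $\psi\ge0$ be smooth and supported in $(5/2,3)\cup(7/2,4)$, with integral $1$ over each of the two intervals. Define
\begin{equation}\label{ell}
\ell^*(t,x,y)=\frac{y^2}2-\gamma(t)^2\,v\Big(t,x,\frac y{\gamma(t)}\Big),\qquad
\ell(t,x,\alpha)=\sup_{y\in\R}\{\alpha y-\ell^*(t,x,y)\},
\end{equation}
where the term containing $v$ is zero when $\gamma(t)=0$. As $\ell^*_{yy}=1-v_{\zeta\zeta}\ge3/4$, these functions are convex conjugates of each other, and they are smooth for $t>0$. For $t\ge1/2$ and for $t=0$, we have $\ell=\alpha^2/2$. In general, $|\ell-\alpha^2/2|\le\gamma^2\sup|v|$. With the derivatives of $v$ evaluated at the maximizer,
\begin{equation}\label{ellder}
\begin{gathered}
\ell_\alpha=\alpha+\gamma v_\zeta,\qquad\ell_x=\gamma^2v_x,\qquad\ell_{\alpha\alpha}=\frac1{1-v_{\zeta\zeta}},\\
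\ell_{x\alpha}=\frac{\gamma v_{x\zeta}}{1-v_{\zeta\zeta}},\qquad
\ell_{xx}=\gamma^2\Big(v_{xx}+\frac{v_{x\zeta}^2}{1-v_{\zeta\zeta}}\Big).
\end{gathered}
\end{equation}
For $t\in I_i$, the nonlinear terms of \eqref{FABSDE} are
\begin{equation}\label{nonlinear}
\hat\alpha(t,x,y)+b(t+1)y=-\gamma v_\zeta(t,x,-y/\rho_i^2),\qquad
\ell_x(t,x,\hat\alpha)=\gamma^2v_x(t,x,-y/\rho_i^2).
\end{equation}

\medskip\noindent\emph{The choice of $a_j$.} The objects $u,v,\Gamma_j,\rho_i$ do not depend on the sequence $(a_j)$, and on each window all derivatives of $u$ and $v$ are bounded. For $j\ge1$, the restriction of $\gamma$ to $I_{3j}\cup I_{3j+1}\cup I_{3j+2}$ is $\sqrt{a_j}$ times a function whose $C^j$ norm is bounded independently of $(a_j)$. We can therefore choose $a_1,a_2,\dots$ in turn so small that:
\begin{itemize}
\item $S_j^+\le S_{j-1}^-/2$ and $\sup_{I_{3j}}|a_j\Gamma_ju|\le2^{-j}$;
\item on these three windows, $K$, $b(1+\cdot)$ and the functions in \eqref{nonlinear} have $C^j$ norms at most $2^{-j}$;
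\item on these three windows, $\ell-\alpha^2/2$ and its first and second derivatives in $(x,\alpha)$ are bounded by $\varepsilon$.
\end{itemize}
The last condition can be met because of \eqref{ellder} and $|v_{\zeta\zeta}|\le\varepsilon/2$. The functions in the second condition are compactly supported in time within each window, so they extend smoothly by zero to $t\le0$. All the regularity assertions of Theorem \ref{main} follow.

\section{Stochastic Maximum Principle and Optimal Feedback}\label{smp}

In this section, $A=\R$. Given a control, let $\xi_t=\int_0^tK(s)\alpha_sds\in\R^2$. We shall use the inequality
\begin{equation}\label{CS}
\xi_t\cdot S(t)^{-1}\xi_t=\sup_{p\in\R^2}\int_0^t\big(2\alpha_sK\cdot p-(K\cdot p)^2\big)ds\le\int_0^t\alpha_s^2ds.
\end{equation}

\begin{Lemma}\label{reduction}
There is a constant $J_*$ such that, for every $x$ and every control, $X_t=x+W_t$ on $[0,1]$ and
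\begin{equation}\label{Jred}
J=J_*+\E\Big[\int_0^{1/2}\ell(t,X_t,\alpha_t)dt+\frac12\int_{1/2}^4\alpha_t^2dt-\frac12|\xi_{1/2}|^2\Big].
\end{equation}
\end{Lemma}

\begin{proof}
The drift vanishes on $[0,1]$ and on the second half of each later unit interval. Write $\simeq$ for equality up to a Wiener integral over $[1,4]$ of a deterministic function that does not depend on $x$ or on the control. Let $s\in[1/2,1]$. We integrate by parts, using \eqref{F} and the fact that $F_1,F_2,F_3$ vanish at $0$ and $1/2$. With all integrals taken over $[0,1/2]$,
\begin{align*}
X_{2+s}-X_{1+s}&\simeq\int F_1'X_{1+t}\,dt=-\int F_1\,dX_{1+t}\simeq-\xi^1_{1/2},\\
X_{3+s}-X_{2+s}&\simeq\int F_3'X_{2+t}\,dt=-\int F_3\,dX_{2+t}\simeq-\int F_2'X_{1+t}\,dt=\int F_2\,dX_{1+t}\simeq\xi^2_{1/2}.
\end{align*}
The omitted Wiener integrals are centered and independent of $\G_1$. Expanding the squares in \eqref{example} gives \eqref{Jred}.
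\end{proof}

Define, for $0<t\le1/2$,
$$U(t,x,p)=\frac12\,p\cdot S(t)p-a_j\Gamma_j(t)\,u(t,x,e\cdot p),\qquad V(t,x,\xi)=\sup_{p\in\R^2}\{\xi\cdot p-U(t,x,p)\},$$
where the term containing $u$ is present only for $t\in I_{3j}$. By \eqref{S}, $U_{pp}\ge S(t)/2$. Hence $V$ is smooth, and $p=V_\xi$ is the unique solution of $\xi=U_p$. We have $V(1/2,x,\xi)=|\xi|^2/2$, and
\begin{equation}\label{Vsmall}
\sup_{x,\xi}\Big|V(t,x,\xi)-\frac12\,\xi\cdot S(t)^{-1}\xi\Big|\to0\qquad\text{as }t\downarrow0.
\end{equation}
At the times $s_k$, the expression in \eqref{Vsmall} is zero.

Let $h(t,x,p)=\ell^*(t,x,K(t)\cdot p)$. We claim that
\begin{equation}\label{HJB}
V_t+\frac12V_{xx}+h(t,x,V_\xi)=0,\qquad V_{\xi x}=\Sigma(t,x,V_\xi).
\end{equation}
Indeed, at $p=V_\xi$,
$$V_t=-U_t,\qquad V_x=-U_x,\qquad V_{\xi x}=-U_{pp}^{-1}U_{px},\qquad V_{xx}=-U_{xx}+U_{px}\cdot U_{pp}^{-1}U_{px}.$$
On $I_{3j}$, we have $U_{px}=-a_j\Gamma_ju_{x\zeta}\,e$. Since $e\cdot d=1$ and $d'\cdot d=0$, we also have $U_{pp}\,d=a_j\Gamma_j(1-u_{\zeta\zeta})e$. This gives the second identity in \eqref{HJB}. By \eqref{v} and \eqref{ell}, it also gives
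\begin{align*}
-V_t-\frac12V_{xx}&=\frac12(K\cdot p)^2-\gamma^2u-a_j\Gamma_j\Big(u_t+\frac12u_{xx}+\frac{u_{x\zeta}^2}{2(1-u_{\zeta\zeta})}\Big)\\
&=\frac12(K\cdot p)^2-\gamma^2v=h(t,x,p).
\end{align*}
At all other times, the same computation holds with $u=v=0$. For each $s>0$, the derivatives $V_x$, $V_{\xi x}$ and $V_{\xi\xi}$ are bounded for $t\in[s,1/2]$.

\begin{Theorem}\label{equivalence}
For every $x$, the optimal cost is $J_*$. There is $R>0$ such that $J_*$ is approached by $[-R,R]$-valued controls adapted to any given Brownian motion. For a control $(W,\alpha)$, let $P_t=V_\xi(t,X_t,\xi_t)$. The following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item the control is optimal;
\item it is part of a solution of \eqref{FABSDE};
\item almost everywhere, $\alpha_t=\ell^*_y(t,X_t,K(t)\cdot P_t)$ for $t\le1/2$, and $\alpha_t=0$ afterwards.
\end{enumerate}
In this case, $P$ solves \eqref{P}, $P_{s_k}=S(s_k)^{-1}\xi_{s_k}$, and $\E|P_0|^2\le\|\alpha\|^2$.
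\end{Theorem}

\begin{proof}
Apply It\^o's formula to $V(t,X_t,\xi_t)$ on $[s,1/2]$. By \eqref{CS} and \eqref{Vsmall}, $\E V(s,X_s,\xi_s)\to0$ as $s\downarrow0$. With \eqref{Jred} and \eqref{HJB}, we obtain
\begin{equation}\label{verification}
J-J_*=\E\int_0^{1/2}\big(\ell(t,X_t,\alpha_t)+\ell^*(t,X_t,K\cdot P_t)-\alpha_tK\cdot P_t\big)dt+\frac12\E\int_{1/2}^4\alpha_t^2dt.
\end{equation}
The first integrand is nonnegative by Fenchel's inequality, which justifies the passage to the limit. Thus $J\ge J_*$, with equality exactly when (c) holds. Differentiating \eqref{HJB} in $\xi$ and using It\^o's formula again, we have for every control
\begin{equation}\label{dP}
dP_t=V_{\xi\xi}\,\big(K\alpha_t-h_p(t,X_t,P_t)\big)dt+\Sigma(t,X_t,P_t)dW_t,\qquad t>0.
\end{equation}
The drift vanishes when the feedback in (c) is used.

Consider the control that is zero until $s_k$ and follows this feedback afterwards. The equation for $\xi$ is Lipschitz on $[s_k,1/2]$, so this control is well defined and adapted to $W$. Since $P_{s_k}=0$, the argument for \eqref{bounded} gives $|P_t|\le4$ on $[s_k,1/2]$. So the control is bounded by $R=4\sup|K|+\varepsilon$. By \eqref{Jred} and It\^o's formula on $[s_k,1/2]$, its cost is $J_*+\E\int_0^{s_k}\ell(t,X_t,0)dt\le J_*+\varepsilon s_k$. This proves the assertions about $J_*$, and the equivalence of (a) and (c).

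For any control, the backward equation in \eqref{FABSDE} has a unique square integrable solution. It is obtained by taking conditional expectations on $[3,4]$, then on $[2,3]$, and so on. A perturbation $\beta$ of the control changes the state by the solution of $d\nabla X_t=(b\beta_{t-1}+c\nabla X_{t-1})dt$ with zero initial data. Integrating $Y\nabla X$ by parts and shifting time, as in \citep[Section 4]{FZ}, shows that the derivative of $J$ in the direction $\beta$ is
$$\E\int_0^4\big(\ell_\alpha(t,X_t,\alpha_t)+b(t+1)\E[Y_{t+1}|\G_t]\big)\beta_t\,dt.$$
Hence (b) holds if and only if $\alpha$ is a critical point of $J$. In particular, (a) implies (b).

Now assume (b), and let $\bar P_t=\E[\xi_{1/2}|\G_t]$. Computing the derivative of $J$ from \eqref{Jred}, we find $\alpha_t=0$ for $t>1/2$, and $\ell_\alpha(t,X_t,\alpha_t)=K\cdot\bar P_t$ for $t\le1/2$. Thus $\alpha_t=\ell_y^*(t,X_t,K\cdot\bar P_t)$ and $K\alpha_t=h_p(t,X_t,\bar P_t)$. Since $P_{1/2}=\xi_{1/2}=\bar P_{1/2}$ and $h_p$ is Lipschitz in $p$, equation \eqref{dP} yields
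$$\E|P_t-\bar P_t|\le C(s)\int_t^{1/2}\E|P_r-\bar P_r|\,dr,\qquad0<s\le t\le1/2.$$
By Gronwall's inequality, $P=\bar P$ on $(0,1/2]$, which proves (c).

Finally, under (a)--(c), equation \eqref{dP} reduces to \eqref{P}. The formula for $P_{s_k}$ holds because $u=0$ at time $s_k$. Since $P=\bar P$, Fatou's lemma and \eqref{CS} give $\E|P_0|^2\le\E|\xi_{1/2}|^2\le\|\alpha\|^2$.
\end{proof}

\begin{Remark}
The feedback in (c) depends only on the current state and the past controls, like the feedforward parameterization in \citep{FZ}, and it is smooth for $t>0$. What fails on a given basis is the solvability of the closed-loop equation from time $0$. After any time $s>0$, an optimal control is determined by $(X_s,\xi_s)$ and the later increments of $W$. So, in the augmented filtration generated by $(W,\xi)$, the martingale in \eqref{FABSDE} has the usual form $\int Z\,dW$.
\end{Remark}

\section{Existence and Nonexistence Results}\label{existence}

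We begin with existence, which rests on the classical compactness method \citep{EKNJ, Lacker}. We state the lemma for pairs of controls, as this is needed for Corollary \ref{learning}.

\begin{Lemma}\label{compact}
Assume (H2.1)--(H2.2), and let $A$ be compact. Let $(W_n,\alpha_n)$ and $(W_n',\alpha_n')$ be minimizing sequences for $x$ and $x'$, whose $n$th terms are defined on a common basis. Then there are optimal controls $(W,\alpha)$ and $(W',\alpha')$ for $x$ and $x'$, on a common separable basis, with $\|\alpha-\alpha'\|\le\liminf_n\|\alpha_n-\alpha_n'\|$.
\end{Lemma}

\begin{proof}
Pass to a subsequence realizing the lower limit, and let $\Xi_n=\int_0^\cdot\alpha_{n,s}\,ds$. The state equation is Lipschitz, so it has a unique solution, and $\E\sup_t|X_{n,t}|^4$ is bounded in $n$. The laws of $(X_n,\Xi_n,W_n,X_n',\Xi_n',W_n')$ are therefore tight in $C([0,T];\R^6)$. By Skorokhod's theorem, we may assume that a subsequence converges almost surely to $(X,\Xi,W,X',\Xi',W')$.

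The increments of $W$ after $t$ are independent of the six paths up to $t$, since this property passes to the limit. The same holds for $W'$. So both are Brownian motions on the separable basis generated by the limit. The path $\Xi$ has an $A$-valued progressively measurable derivative $\alpha$, and almost surely $\alpha_n\to\alpha$ weakly in $L^2(0,T)$. By the moment bound, the laws of $X_{n,t}$ converge in the $2$-Wasserstein distance. Hence $b_i(\cdot,\theta_n)\to b_i(\cdot,\theta)$ strongly in $L^2(0,T)$, and $X$ solves \eqref{general}.

By continuity and uniform integrability, the terminal costs converge, and
$$\E\int_0^T\sup_{a\in A}|f(t,\theta_{n,t},a)-f(t,\theta_t,a)|\,dt\to0.$$
For fixed $\theta$, the functional $\alpha\mapsto\int_0^Tf(t,\theta_t,\alpha_t)dt$ is convex and continuous on $A$-valued functions, hence weakly lower semicontinuous. Fatou's lemma shows that $(W,\alpha)$ is optimal, and likewise $(W',\alpha')$. The bound on $\|\alpha-\alpha'\|$ follows from weak lower semicontinuity of the norm and Fatou's lemma.
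\end{proof}

\begin{proof}[Proof of Theorem \ref{universal}]
Lemma \ref{compact}, applied to two identical sequences, gives the first assertion. For the second, we use the conditionally independent product of \citep{YW}. The set $\mathcal I$ of all choices of data and initial state has the cardinality of the continuum. For $i\in\mathcal I$, choose an optimal control, and let $Q_i(w,\cdot)$ be the conditional law of $\Xi=\int_0^\cdot\alpha_sds$ given $W=w$, on $\mathcal C=C([0,T])$. If a Borel set $E\subset\mathcal C$ depends only on the path up to $t$, then $Q_i(W,E)$ is almost surely a function of $W$ up to $t$.

On $\mathcal C\times\mathcal C^{\mathcal I}$, let $W$ have Wiener measure and, given $W=w$, let $(\Xi^i)_{i\in\mathcal I}$ have the law $\bigotimes_iQ_i(w,\cdot)$. For any finite product of sets $E$ as above, the conditional probability given $W$ depends only on $W$ up to $t$. By a monotone class argument, the increments of $W$ after $t$ are independent of all the coordinates up to $t$. Thus $W$ is a Brownian motion for the usual augmentation of the canonical filtration. Each pair $(W,\Xi^i)$ has its original law, so it defines an optimal control for problem $i$.
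\end{proof}

We return to the example. By Theorem \ref{equivalence}, every optimal control has labels $L_k$, which are functions of $\xi_{s_k}$ and satisfy Lemma \ref{stage}. The key point is that labels which differ at an early stage cannot be brought together later, however the two Brownian motions are related.

\begin{Lemma}\label{separation}
For every $M$, there are $k$ and $\nu_M>0$ with the following property. Let $(W,\alpha)$ and $(W',\alpha')$ be optimal controls for \eqref{example} on the same basis, for equal or different initial states, with $\|\alpha\|,\|\alpha'\|\le M$. If $\P(L_m=L_m')\le1/4$ for some $m\ge k$, then $\|\alpha-\alpha'\|\ge\nu_M$.
\end{Lemma}

\begin{proof}
Choose $k$ with $14\cdot2^{-k}+2M^2/k^2\le1/4$. The event $\Omega_k=\{|P_0|\le k,\ |P_0'|\le k\}$ belongs to $\G_0$, and its complement has probability at most $2M^2/k^2$.

Let $j\ge k$ and $\cS=\gr\pi_{L_{j+1}'}$. If $L_j=L_j'$, then $\Pi_j=\Pi_j'$, so either $\Pi_j\in\cS$ or $\Pi_j'\notin\cS$. We apply Lemma \ref{stage}(b) to each of the two controls and use \eqref{graphs}. On $\Omega_k\cap\{L_{j+1}\ne L_{j+1}'\}$, this gives
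$$\P(L_j=L_j'\,|\,\G_{s_{j+1}})\le4/n_j+\Delta_j+\Delta_j'.$$
Since $4/n_j\le2^{-j}$, it follows that
$$\P(\Omega_k,\ L_j=L_j')\le\P(\Omega_k,\ L_{j+1}=L_{j+1}')+3\cdot2^{-j}.$$
Summing over $k\le j<m$, we get $\P(L_k=L_k')\le1/4+6\cdot2^{-k}+2M^2/k^2$.

By Lemma \ref{stage}(a), each of $z_k$ and $z_k'$ is within $1/4$ of an integer, except with probability at most $4\cdot2^{-k}$. Therefore $|z_k-z_k'|\ge1/2$ with probability at least $1/2$. Applying \eqref{CS} to $\alpha-\alpha'$ gives
$$\|\alpha-\alpha'\|^2\ge\E\big[(P_{s_k}-P_{s_k}')\cdot S(s_k)(P_{s_k}-P_{s_k}')\big]\ge\frac{\delta_k^2}8\,\lambda_{\min}\big(S(s_k)\big)=:\nu_M^2,$$
where $\lambda_{\min}$ denotes the smallest eigenvalue.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The regularity of the coefficients was proved in Section \ref{construction}, and the equivalence with \eqref{FABSDE} is part of Theorem \ref{equivalence}. By that theorem, the optimal cost is $J_*$ for both choices of $A$. So an optimal control for $A=[-R,R]$ is also optimal for $A=\R$. The example satisfies (H2.1)--(H2.2), and Theorem \ref{universal} completes the proof of (i). It suffices to prove the other statements for $A=\R$.

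For (ii), assume $x<x'$ and pick a rational $x^*\in(x,x')$. By Lemma \ref{stage}(c),
$$\P(L_m=L_m')\le\P(L_m\text{ odd})+\P(L_m'\text{ even})\to0$$
along the indices with $x_m=x^*$. Lemma \ref{separation} applies.

For (iii), choose an optimal control $(W^x,\alpha^x)$ for each $x$ for which the basis carries one. By (ii), for each integer $M$, the processes $\alpha^x$ of norm at most $M$ form a $\nu_M$-separated family in the separable space $L^2([0,4]\times\Omega)$. Each of these families is countable.

For (iv), let the filtration be generated by $\Theta$ and a family $B$ of L\'evy processes, and suppose that $(W,\alpha)$ is optimal. Set $M=\|\alpha\|$. On an extension of the space, let $\tilde B$ be a copy of $B$ independent of $(\Theta,B)$, and define
$$B^{(m)}_t=\tilde B_{t\wedge s_m}+B_t-B_{t\wedge s_m}.$$
The pair $(W,\alpha)$ is a measurable function of $(\Theta,B)$. Let $(W^{(m)},\alpha^{(m)})$ be the same function of $(\Theta,B^{(m)})$. It has the same law, and thus the cost $J_*$. Denote its $m$th label by $L_m'$, and the decoded pair by $\Pi_m'$. These are functions of $(\Theta,\tilde B)$.

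First use the filtration obtained by adding all of $\tilde B$ to $\G_0$. The process $W$ is still a Brownian motion, so $(W,\alpha)$ is still an optimal control, and $\Pi_m'$ is known at time $0$. Lemma \ref{stage}(b) with $\cS=\{\Pi_m'\}$ gives
$$\P(L_m=L_m')\le1/n_m+2^{-m}+M^2/m^2.$$
Next use the augmented filtration generated by $\Theta$ and the processes $B$ and $\tilde B$. For each of $B$ and $B^{(m)}$, the increments after $t$ are independent of this filtration at time $t$. So the martingales of $(\Theta,B)$ and of $(\Theta,B^{(m)})$ remain martingales, and $W$ and $W^{(m)}$ are both Brownian motions. We thus have two optimal controls on one basis. Lemma \ref{separation} gives $\|\alpha-\alpha^{(m)}\|\ge\nu_M$ for all large $m$.

On the other hand, let $\mathcal H_m=\sigma(\Theta,\ B_t-B_{s_m}:t\ge s_m)$. These $\sigma$-fields increase to $\sigma(\Theta,B)$, because $B_t\to0$ as $t\downarrow0$. Given $\mathcal H_m$, the processes $\alpha$ and $\alpha^{(m)}$ have the same conditional law. Hence
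$$\|\alpha-\alpha^{(m)}\|\le2\,\big\|\alpha-\E[\alpha|\mathcal H_m]\big\|\to0,$$
which is a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{learning}]
All controls have norm at most $2R$. Part (a) follows from Lemma \ref{compact} and Theorem \ref{main}(ii). For (b), formula \eqref{Jred} shows that $J$ is continuous in $\alpha$, so an $L^2$ limit of a minimizing sequence would be optimal. We conclude by Theorem \ref{main}(iii) and (iv).

For (c), a function that is measurable for a product $\sigma$-field involves only countably many sets from each factor. So there is a countably generated $\mathcal A\subset\G$ such that all the processes $a(\cdot,\cdot,x)$ belong to the separable space $L^2([0,4]\times\Omega,\ \mathcal B([0,4])\otimes\mathcal A)$. By Theorem \ref{main}(ii), $a(\cdot,\cdot,x)$ is optimal for at most countably many $x$. For every other $x$, its cost exceeds $J_*$. Integrating with respect to the law of $X_0$ gives the last assertion.
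\end{proof}

\end{document}
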